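# When Does the Optimal Encryption Region Shrink as the Operation Cost Grows?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor sends state estimates to a remote estimator and may pay a cost to encrypt any packet. Encryption multiplies the estimator's reception probability by $\epsilon_1$ and an eavesdropper's by $\epsilon_2<1$. We ask whether the set of states in which encryption is optimal shrinks when the cost rises. It need not. With $t$ slots remaining and the eavesdropper's error covariance known, it shrinks for all processes, weights and channels if and only if $(1-\epsilon_1)\sum_{j=0}^{t-2}(1-\epsilon_2)^j\le1$. This holds for every $t$ exactly when $\epsilon_1+\epsilon_2\ge1$. With that covariance unknown, the exact condition is $(1-\epsilon_1)(t-1)\le1$. Over a discounted infinite horizon, a summability assumption alone makes the problem Whittle indexable. We prove this at all states when the covariance is known. When it is unknown, we prove it on a class of beliefs containing all those reachable from a finite-error steady state of unencrypted operation.

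## I. Introduction

Wireless estimation exposes the state of a physical process to anyone who listens. Encryption reduces this exposure, but it consumes resources and can make legitimate packets less reliable. The cost assigned to it is seldom fixed. It may reflect the remaining battery, or be the multiplier of a budget shared by several sensors. A designer therefore needs to know how the optimal schedule responds when the cost changes.

Tsiamis et al. [1] obtained secrecy by withholding packets at random. Leong et al. [2] let withholding depend on the error covariances and described the optimal rule by thresholds. Huang et al. [3] generalized withholding to encryption with two impact factors and an operation cost. They gave finite horizon threshold results with and without knowledge of the eavesdropper's state. Later work treated operation constraints [4], noise injection [5] and energy budgets [6]. These works describe the schedule at a given cost or budget.

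Monotone dependence on the cost is what Whittle [7] called indexability. It is known for remote estimation described by a single age [8], and for scalar Kalman filtering [9]. General sufficient conditions restrict the discount factor or the transition kernels [10], or require marginal work measures to be verified for the model at hand [11]. In the model of [3], one action drives two ages with opposite effects on the objective. To our knowledge, its indexability has not been studied.

This paper finds the exact ranges of the two impact factors that guarantee monotonicity over a finite horizon, with (Theorem 1) and without (Theorem 2) knowledge of the eavesdropper's state. It then shows that these restrictions disappear over a discounted infinite horizon with summable costs (Theorem 3, and Theorem 4 for steady-state beliefs). The proofs borrow the notion of marginal work from Niño-Mora [11] and increasing-differences arguments from Topkis [12].

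Section II gives the model and the question. Sections III and IV treat the finite and infinite horizons. Section V contains examples and Section VI concludes. Proofs are in the Appendix.

*Notation:* $\mathbb N=\{0,1,\dots\}$. For a matrix $X$, we write $X'$, $\|X\|$ and $\rho(X)$ for the transpose, spectral norm and spectral radius. Sequences are compared componentwise. "Increasing" and "decreasing" are meant weakly, and empty sums are zero.

## II. System Model and Problem Formulation

### A. System Model

We use the model of [3]. The process is
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+\nu_k,$$
with independent white Gaussian noises of covariances $Q\ge0$ and $R>0$. The pair $(A,\sqrt Q)$ is controllable and $(A,C)$ is observable. The sensor runs a steady-state Kalman filter with error covariance $P^*$.

In each slot the local estimate is sent in plaintext ($a=0$) or encrypted ($a=1$). The remote estimator (Bob) obtains it with probability $p_a$. Independently, the eavesdropper (Eve) obtains it with probability $q_a$. Here
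$$p_0=\lambda,\quad p_1=\epsilon_1\lambda,\qquad q_0=\lambda_e,\quad q_1=\epsilon_2\lambda_e,$$
with $\lambda,\lambda_e\in(0,1]$, $\epsilon_1\in[0,1]$ and $\epsilon_2\in[0,1)$. Put
$$u_a=1-p_a,\qquad v_a=1-q_a,\qquad \theta=v_0/v_1\in[0,1).$$

A receiver whose latest packet is $j$ slots old has error covariance $h^j(P^*)$, where $h(X)=AXA'+Q$. We denote Bob's age by $n$ and Eve's by $m$. Define
$$d_j=\operatorname{tr}h^j(P^*)-\operatorname{tr}h^{j-1}(P^*),\qquad f(j)=d_1+\dots+d_j .$$
Since $h(P^*)\ge P^*$ and $d_j=\operatorname{tr}\big(A^{j-1}(h(P^*)-P^*)(A')^{j-1}\big)$, we have
$$d_j\ge0,\qquad d_{i+j}\le\|A^i\|^2d_j. \tag{1}$$

### B. Problem of Interest

Let $\beta\in(0,1)$ be the weight and $\mathcal C\in\mathbb R$ the operation cost. Up to a constant, the objective with $t$ slots remaining is to minimize
$$\sum_{i=1}^t\alpha^{i-1}\,\mathbb E[\ell(n_i,m_i)+a_i\mathcal C],\qquad \ell(n,m)=\beta f(n)-(1-\beta)f(m), \tag{2}$$
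where $n_i,m_i$ are the ages after slot $i$. Section III takes $\alpha=1$, as in [3]. Section IV takes $\alpha<1$ and $t=\infty$, and drops the subscript $t$.

Let $V_t^a(s)$ be the optimal cost from state $s$ when the first action is $a$. Set $V_t=\min_aV_t^a$ and $\phi_t=V_t^1-V_t^0$. The *encryption region* is
$$\mathcal E_t(\mathcal C)=\{s:\phi_t(s)<0\}.$$
We call the regions *nested* if $\mathcal C\le\mathcal C'$ implies $\mathcal E_t(\mathcal C')\subseteq\mathcal E_t(\mathcal C)$. The problem is to determine when they are nested.

**Remark 1.** The optimal cost is concave in $\mathcal C$, so the expected total number of encryptions always decreases with $\mathcal C$. Nestedness asks for the same at each state. When it holds, there is an index $I_t(s)\in[-\infty,\infty]$ with $\mathcal E_t(\mathcal C)=\{s:I_t(s)>\mathcal C\}$, so one table gives the optimal schedule for every cost.

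## III. Finite Time Horizon

### A. Eavesdropper State Known

The state is $(n,m)$. Define the commuting operators
$$B_aH(n,m)=u_aH(n+1,m)+p_aH(0,m),$$
$$S_aH(n,m)=v_aH(n,m+1)+q_aH(n,0),$$
and let $T_a=B_aS_a$. The Bellman recursion is
$$V_0=0,\qquad V_t^a=a\mathcal C+T_a(\ell+\alpha V_{t-1}). \tag{3}$$

Write $(n,m)\preceq(n',m')$ if $n\ge n'$ and $m\le m'$. Call a function *monotone* if it is increasing for this order. The operators above preserve monotone functions.

**Lemma 1.** For every $\alpha\in(0,1]$, $t\ge1$ and $\mathcal C$, the function $-\phi_t$ is monotone.

*Proof.* See Appendix A. ∎

**Remark 2.** This is the threshold property stated in [2], [3]. The inductions there bound a combination of value functions by a minimum over one common action, although one coefficient of the combination can be negative. We give a separate proof that avoids this step.

Let $\mu_k=\sum_{j=0}^{k-1}(1-\epsilon_2)^j$.

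**Theorem 1.** Fix $\epsilon_1,\epsilon_2$ and $t\ge1$. The regions $\mathcal E_t$ are nested for every process and all $\beta,\lambda,\lambda_e$ if and only if
$$(1-\epsilon_1)\,\mu_{t-1}\le1. \tag{4}$$
In particular, this holds for every $t$ if and only if $\epsilon_1+\epsilon_2\ge1$.

*Proof.* See Appendices C and E. The last assertion follows by letting $t\to\infty$ in (4). ∎

**Remark 3.** When encryption is cheap, it can pay to send plaintext now, so that Bob can tolerate a final run of encrypted packets. When encryption is dearer, that run is no longer worth preparing for, and protecting the current packet is better. The run has expected length $\mu_{t-1}$. For $\lambda=1$, encrypting now forfeits it with probability $1-\epsilon_1$. Condition (4) says that one encryption now displaces at most one later.

### B. Eavesdropper State Unknown

A policy now uses only Bob's receptions. We represent a belief by its tail $z_j=\mathbb P(m\ge j)$, with $z_0=1$. Then $z\le z'$ is stochastic dominance, and the belief update is
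$$(\Phi_az)_j=v_az_{j-1},\qquad j\ge1.$$
The state is $(n,z)$, where in this subsection $z$ has finite support. Put $\ell(n,z)=\beta f(n)-(1-\beta)\sum_{j\ge1}d_jz_j$ and $W=\ell+\alpha V_{t-1}$. The recursion becomes
$$V_t^a(n,z)=a\mathcal C+u_aW(n+1,\Phi_az)+p_aW(0,\Phi_az). \tag{5}$$

**Theorem 2.** Fix $\epsilon_1,\epsilon_2$ and $t\ge1$. The regions $\mathcal E_t$ are nested for every process and all $\beta,\lambda,\lambda_e$ if and only if
$$(1-\epsilon_1)(t-1)\le1. \tag{6}$$
Under (6), $\phi_t$ is also increasing in $n$ and decreasing in $z$.

*Proof.* See Appendices D and E. ∎

**Remark 4.** Condition (6) is (4) with $\epsilon_2=0$. A scheduler that cannot see an interception does not cut its run short when one occurs.

**Remark 5.** The counterexamples for both theorems have $\lambda,\lambda_e<1$, positive costs and unique optimal first actions. They occur at states reachable from the initial condition $n=m=0$ of [3].

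## IV. Infinite Time Horizon

**Assumption 1.** $\alpha\in(0,1)$ and $\alpha\kappa\rho(A)^2<1$, where $\kappa=\max(u_1,v_1)$.

Consider a receiver whose initial age has tail $z$. By (1), under any policy its expected value of $f$ after $i$ slots is at most
$$d_1\sum_{j=1}^i\kappa^j\|A^{j-1}\|^2+\kappa^i\|A^i\|^2\sum_{j\ge1}d_jz_j .$$
If $\sum_jd_jz_j<\infty$, Assumption 1 makes this bound summable against $\alpha^i$. Hence *the tail of (2) vanishes uniformly over policies*. In particular $V_t\to V$, and $V$ satisfies the Bellman equation.

### A. Eavesdropper State Known

For a stationary policy $\sigma:\mathbb N^2\to\{0,1\}$, let $N(s)$ be its expected discounted number of encryptions from $s$. Its *marginal work* is
$$M=1+\alpha(T_1-T_0)N.$$
The following estimate does not involve the process or the objective.

**Lemma 2.** Let $\sigma$ be monotone and $\alpha\in[0,1)$. At every state with $\sigma(s)=0$,
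$$M(s)\ge\delta:=\frac{1-\alpha}{1-\alpha(1-\lambda)}>0 .$$

**Theorem 3.** Under Assumption 1, the regions $\mathcal E$ are nested; that is, the problem is Whittle indexable. The index $I(n,m)$ is decreasing in $n$ and increasing in $m$.

*Proof.* See Appendix F for both statements. ∎

### B. Eavesdropper State Unknown

Define the class of *steady-state beliefs*
$$\mathcal Z=\Big\{z:\ v_0z_{j-1}\le z_j\le v_1z_{j-1}\text{ for all }j\ge1,\ \ \sum_jd_jz_j<\infty\Big\}.$$
It is convex and, by (1), invariant under $\Phi_0$ and $\Phi_1$. Its members satisfy
$$\Phi_0z\le z\le\Phi_1z. \tag{7}$$
If Eve's steady-state error under plaintext is finite, $\mathcal Z$ contains the corresponding belief $z_j=v_0^j$ and every belief reachable from it.

**Theorem 4.** Under Assumption 1, the following hold on the state space $\mathbb N\times\mathcal Z$.

1. The regions $\mathcal E$ are nested.
2. The index $I(n,z)$ is decreasing in $n$ and increasing in $z$.
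3. Once plaintext is optimal, it is optimal to keep sending plaintext until Bob's next reception.

*Proof.* See Appendix G. ∎

**Remark 6.** Theorems 3 and 4 make Whittle's policy [7] well defined for sensors that share a limited number of encryptions per slot. We make no claim about the optimality of that policy.

## V. Numerical Examples

Take $\epsilon_1=\epsilon_2=0$, $\lambda=\lambda_e=1$, $\beta=1/4$, $t=3$ and $(n,m)=(5,2)$. Let $d_2=d_3=8$, $d_6=20$ and $d_7=40$, with all other increments zero. The dynamics are deterministic, so the two information patterns coincide. Table I lists the exact costs.

**Table I. Costs of the eight schedules**

| $a_1a_2a_3$ | Cost | $a_1a_2a_3$ | Cost |
|---|---|---|---|
| 000 | $0$ | 100 | $\mathcal C-3$ |
| 001 | $\mathcal C$ | 101 | $2\mathcal C-3$ |
| 010 | $\mathcal C$ | 110 | $2\mathcal C+4$ |
| 011 | $2\mathcal C-4$ | 111 | $3\mathcal C+11$ |

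The first packet is sent in plaintext for $0<\mathcal C<1$, encrypted for $1<\mathcal C<3$, and sent in plaintext again for $\mathcal C>3$. By the approximation in Appendix E, the decisions at $\mathcal C=\frac12,2,4$ persist for an actual process with lossy channels.

The example in [3] has $\epsilon_1=0.9$ and $\epsilon_2=0.18$. With Eve's state known, these factors guarantee nestedness at every horizon. With her state unknown, they guarantee it exactly for $t\le11$.

## VI. Conclusion

Raising the operation cost can make encryption optimal at a state where it was not. Over a finite horizon, conditions (4) and (6) identify exactly the impact factors that exclude this for all processes, weights and channels. Over a discounted infinite horizon satisfying Assumption 1, it cannot happen when Eve's state is known or her belief is in $\mathcal Z$.

A particular process and channel may give nested regions even when (4) or (6) fails. We have not treated the average cost criterion. Nor have we treated infinite horizon beliefs outside $\mathcal Z$, which include the point mass at age zero when $\lambda_e<1$.

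## Appendix

### A. Proof of Lemma 1

For a function $W$, define its increments
$$D(n,m)=W(n+1,m)-W(n,m),\qquad G(n,m)=W(n,m)-W(n,m+1).$$
Let $c=p_0v_0/(v_1-u_0v_0)\in[0,1)$. Consider the convex cone of functions satisfying:

- (i) $D\ge0$ and $G\ge0$;
- (ii) $G$ is decreasing in $n$, or equivalently $D$ is increasing in $m$;
- (iii) $G(n,m)\ge c\,G(0,m)$.

The cone contains $\ell$ and $V_0$. Suppose it contains $V_{t-1}$, and hence $W=\ell+\alpha V_{t-1}$. The increments of $V_t^a$ are
$$D^a(n,m)=u_aS_aD(n+1,m),\qquad G^a(n,m)=v_a(u_ag+p_a\bar g),$$
where $g=G(n+1,m+1)$ and $\bar g=G(0,m+1)$. Thus each $V_t^a$ satisfies (i) and (ii), and $D^1\ge D^0$.

Since $c\bar g\le g\le\bar g$ and $p_0v_0=c(v_1-u_0v_0)$, we also have
$$c\,v_1\bar g\le G^0(n,m)\le v_1g\le G^1(n,m)\le v_1\bar g. \tag{8}$$
So $\phi_t$ is increasing in $n$ and decreasing in $m$.

It remains to show that $V_t$ is in the cone. An increment of a minimum of two functions lies between their increments. This gives (i), and with (8) it gives (iii). For (ii),
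$$\begin{aligned}
V_t(n+1,m)+V_t(n,m+1)&\le V_t^0(n+1,m)+V_t^0(n,m+1)+\phi_t(n,m+1)\\
&\le V_t^0(n,m)+V_t^0(n+1,m+1)+\min\{\phi_t(n,m),\phi_t(n+1,m+1)\}.
\end{aligned}$$
This proves (ii) when different actions are optimal at $(n,m)$ and $(n+1,m+1)$. When one action $a$ is optimal at both, use (ii) for $V_t^a$. ∎

### B. A Comparison Principle

**Lemma 3.** Let $J$ and $\tilde J$ be pointwise minima of two families of affine functions on $[0,1]$. Suppose that at each point there are minimizing members whose slopes satisfy $\tilde g\le g$. Then $\tilde J-J$ is decreasing.

*Proof.* The slopes of minimizing members are supergradients. A concave function with supergradients throughout $[0,1]$ is, up to a constant, the integral of any selection of them. ∎

When Eve's state is unknown, define the *profile* of a policy as $\mathbf r=(N;\Pi_0,\Pi_1,\dots)$, where
$$N=\sum_i\alpha^{i-1}\mathbb E[a_i],\qquad \Pi_i=\mathbb E[v_{a_1}\cdots v_{a_i}],\qquad\Pi_0=1.$$
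Indices run up to the horizon. Apart from a term that does not depend on $(z,\mathcal C)$, the cost of the policy from $(n,z)$ is
$$\mathcal CN-(1-\beta)\sum_{i\ge1}\alpha^{i-1}\Pi_i\sum_{j\ge1}d_{i+j}z_j .$$
Applying Lemma 3 along line segments gives the following principle.

**(P)** Let $J$ and $\tilde J$ each be the minimum cost over a fixed set of policies, from a fixed age of Bob. Suppose that at every $(z,\mathcal C)$ they have minimizers whose profiles satisfy $\tilde{\mathbf r}\ge\mathbf r$. Then $\tilde J-J$ is decreasing in $z$ and increasing in $\mathcal C$.

Taking action $a$ before a policy with profile $\mathbf r$ gives the profile
$$a\circ\mathbf r=(a+\alpha N;\ 1,\ v_a\Pi_0,\ v_a\Pi_1,\dots).$$
This map is affine and increasing in $\mathbf r$.

### C. Proof of Sufficiency in Theorem 1

Fix $\mathcal C$. With $k$ slots left, use the optimal rule $\sigma_k=\mathbf 1\{\phi_k<0\}$, which is monotone by Lemma 1. Let $N_k$ be the resulting expected number of encryptions, and put $X^a_k=a+T_aN_{k-1}$. Then $N_k(s)=X_k^{\sigma_k(s)}(s)$.

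Let $\eta_k=\sum_{j=0}^{k-1}v_1^j$. We have $\lambda_e\eta_k\le\mu_k$. This is clear for $\epsilon_2=0$, and otherwise it is equivalent to $1-(1-\epsilon_2\lambda_e)^k\le1-(1-\epsilon_2)^k$.

We prove by induction on $k\le t$ that $N_k$ is monotone and
$$N_k(n,m)-N_k(n,0)\le\eta_k,\qquad N_k(0,m)-N_k(n,m)\le\mu_k/\lambda. \tag{9}$$
The case $k=0$ is trivial. For the induction step, write
$$X_k^1-X_k^0=1+B_0(S_1-S_0)N_{k-1}+S_1(B_1-B_0)N_{k-1}.$$
By the hypothesis, the second term lies in $[0,(1-\epsilon_2)\lambda_e\eta_{k-1}]$ and the third lies in $[-(1-\epsilon_1)\mu_{k-1},0]$. Hence (4) gives
$$0\le X_k^1-X_k^0\le1+(1-\epsilon_2)\mu_{k-1}=\mu_k. \tag{10}$$
The functions $X_k^0\le X_k^1$ and $\sigma_k$ are all monotone, so $N_k$ is monotone.

Monotonicity of $N_{k-1}$ gives
$$N_k(n,m)\le X^1_k(n,m)\le1+B_0S_1N_{k-1}(n,m),$$
$$N_k(n,0)\ge X_k^0(n,0)\ge B_0N_{k-1}(n,0).$$
The difference of these bounds is at most $1+v_1\eta_{k-1}=\eta_k$. Also, by (10),
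$$N_k(0,m)-N_k(n,m)\le\mu_k+X_k^0(0,m)-X_k^0(n,m)\le\mu_k+u_0\mu_{k-1}/\lambda\le\mu_k/\lambda .$$
This proves (9).

The cost of any policy is affine in $\mathcal C$, and $X_t^a$ is the slope of a policy attaining $V_t^a$. Since (10) holds for every $\mathcal C$, Lemma 3 shows that $\phi_t$ is increasing in $\mathcal C$. ∎

### D. Proof of Sufficiency in Theorem 2

Let $\mathbf r_k(n,z,\mathcal C)$ be the profile of the optimal $k$-slot policy that breaks ties in favor of plaintext. We show by induction on $k\le t$ that it is increasing in $(-n,z,-\mathcal C)$. This is trivial for $k=0$.

Suppressing $\mathcal C$, the value $V_k^a(n,z)$ is attained with the profile
$$\mathbf r^a=a\circ\big[u_a\mathbf r_{k-1}(n+1,\Phi_az)+p_a\mathbf r_{k-1}(0,\Phi_az)\big].$$
Each $\mathbf r^a$ is increasing in $(-n,z,-\mathcal C)$. We claim that $\mathbf r^1\ge\mathbf r^0$.

Put $\mathbf r^-=\mathbf r_{k-1}(n+1,\Phi_1z)$ and $\mathbf r^+=\mathbf r_{k-1}(0,\Phi_1z)$. Since $\Phi_0z\le\Phi_1z$,
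$$\mathbf r^1-\mathbf r^0\ge1\circ(u_1\mathbf r^-+p_1\mathbf r^+)-0\circ(u_0\mathbf r^-+p_0\mathbf r^+).$$
The $N$-component on the right is
$$1-(p_0-p_1)(N^+-N^-)\ge1-(1-\epsilon_1)(k-1)\ge0 .$$
Every policy has $v_0^i\le\Pi_i\le v_1^i$. Therefore $\Pi_i^+-\Pi_i^-\le(1-\theta^i)\Pi_i^+\le i(1-\theta)\Pi_i^+$. For $0\le i\le k-1$, the $\Pi_{i+1}$-component is then
$$\begin{aligned}
&(v_1-v_0)(u_0\Pi_i^-+p_0\Pi_i^+)-v_1(p_0-p_1)(\Pi_i^+-\Pi_i^-)\\
&\qquad\ge(v_1-v_0)\,p_0\Pi_i^+\,[1-(1-\epsilon_1)i]\ge0 .
\end{aligned}$$
This proves the claim. By (P), $\phi_k$ is decreasing in $z$ and increasing in $\mathcal C$.

Next let $D(n,z)=V_{k-1}(n+1,z)-V_{k-1}(n,z)$. It is nonnegative, because the cost of each policy increases with $n$. It is increasing in $z$, by (P) and $\mathbf r_{k-1}(n,z)\ge\mathbf r_{k-1}(n+1,z)$. From (5),
$$\phi_k(n+1,z)-\phi_k(n,z)=u_1[\beta d_{n+2}+D(n+1,\Phi_1z)]-u_0[\beta d_{n+2}+D(n+1,\Phi_0z)]\ge0 .$$
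Thus the action $\mathbf 1\{\phi_k<0\}$ is increasing in $(-n,z,-\mathcal C)$. Together with $\mathbf r^1\ge\mathbf r^0$, this gives the same property for $\mathbf r_k$. ∎

### E. Proof of Necessity in Theorems 1 and 2

Let $\bar N=\mu_{t-1}$ if Eve's state is known and $\bar N=t-1$ otherwise. Suppose $(1-\epsilon_1)\bar N>1$. Then $t\ge3$ and $\epsilon_1<1$.

*Step 1: a limiting instance.* Set $\lambda=\lambda_e=1$, $\omega=(1-\epsilon_2)^t$ and $\beta=\omega/4$. Consider costs $0<\mathcal C<\omega/(4t)$. Let
$$d_{t-1}=1,\qquad d_t=\xi,\qquad d_{2t}=\zeta,\qquad d_{2t+1}=K,$$
with all other increments zero. The numbers $\xi,\zeta>0$ are chosen below, and $K$ is then chosen so that $(1-\epsilon_1)\beta K>t(1+\xi)$.

Bob starts at age $2t-1$. In the known case Eve starts at age $t-1$. In the unknown case her belief is $z_j=(1-\epsilon_2)^j\mathbf 1\{j\le t-1\}$. Her age never exceeds $2t-1$, so $f(m)\le1+\xi$ throughout.

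Plaintext in a slot $i\ge2$ resets both ages, after which neither can reach $t-1$. The optimal remaining cost of this choice is therefore zero. The optimal decisions from slot 2 on follow by comparison with zero.

- Suppose Bob missed slot 1. Encrypting in slot 2 gives a remaining cost of at least $(1-\epsilon_1)\beta K-t(1+\xi)>0$. So plaintext is used from then on.
- Suppose Bob has received a packet, and Eve is known to have intercepted in a slot after the first. In the unknown case, this means that plaintext was sent in such a slot. Eve's remaining terms vanish, so plaintext is strictly optimal.
- Suppose Bob has received a packet, and no such interception is known. Encrypting all remaining slots costs at most $t\mathcal C+\beta-(1-\beta)\omega<0$. So encryption is strictly optimal.

This continuation does not depend on $\mathcal C,\xi,\zeta,K$. It uses $\bar N$ encryptions on average if Bob receives in slot 1, and none otherwise. Hence
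$$\phi_t=\big[1-(1-\epsilon_1)\bar N\big]\mathcal C+(1-\epsilon_1)\beta\zeta+b\,\xi+b_0 ,$$
where $b$ and $b_0$ do not depend on $\mathcal C,\xi,\zeta,K$.

The increment $\xi$ contributes only if slot 1 is encrypted. In that case Bob incurs it at most once, while Eve's age reaches $t$ in slot 1 with probability at least $\omega$. Thus $b\le\beta-(1-\beta)\omega<0$.

Fix $\mathcal C_0=\omega/(8t)$. Take $\xi$ large enough that the expression for $\phi_t$ is negative at $\mathcal C_0$ with $\zeta=0$. Then take $\zeta>0$ to make it zero. The slope in $\mathcal C$ is negative, so there are $0<\mathcal C_-<\mathcal C_+$ with
$$\phi_t(\mathcal C_-)>0>\phi_t(\mathcal C_+). \tag{11}$$

*Step 2: lossy channels and a reachable state.* Starting from $n=m=0$, consider $t$ plaintext slots followed by $t-1$ encrypted slots. For $\lambda<1$, this history produces the ages $(2t-1,t-1)$ with positive probability. The belief it produces is continuous in $\lambda_e$ and equals the one in Step 1 at $\lambda_e=1$.

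At these states, $\phi_t$ is a difference of minima of finitely many polynomials in $\lambda,\lambda_e,d_1,\dots,d_{3t-1}$. So (11) persists for $\lambda,\lambda_e<1$ near $1$ and for all nearby increments.

*Step 3: an actual process.* Take nearby increments $\hat d_1,\dots,\hat d_{3t-1}$, all positive. On $\mathbb R^{3t-1}$ with standard basis $e_j$, let
$$Ae_j=\sqrt{\hat d_{j+1}/\hat d_j}\;e_{j+1}\ \ (j<3t-1),\qquad Ae_{3t-1}=0,$$
$$Q=\hat d_1e_1e_1',\qquad C=I,\qquad R=rI.$$
This system is controllable and observable, and $0\le P^*\le rI$. As $r\downarrow0$, its increments satisfy $d_j\to\operatorname{tr}(A^{j-1}Q(A')^{j-1})=\hat d_j$. Hence (11) holds for small $r>0$, and the regions are not nested. ∎

### F. Proofs of Lemma 2 and Theorem 3

*Proof of Lemma 2.* Call $s$ *passive* if $\sigma(s)=0$, and assume that such a state exists. Put $X^a=a+\alpha T_aN$, so that $N(s)=X^{\sigma(s)}(s)$ and $M=X^1-X^0$.

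It suffices to prove
$$M\ge0\text{ at all passive states}\ \Longrightarrow\ M\ge\delta\text{ at all passive states}. \tag{12}$$
Indeed, for fixed $\sigma$, the function $N$ is continuous in $\alpha\in[0,1)$ in the supremum norm. The infimum of $M$ over passive states is therefore continuous in $\alpha$. It equals $1$ at $\alpha=0$, and by (12) it never vanishes. So it stays positive, and (12) applies.

Assume now the hypothesis of (12).

*Step 1: $N$ is monotone.* Let $\iota=\inf_{s\preceq s'}[N(s')-N(s)]$. For $s\preceq s'$ put $a=\sigma(s')\ge\sigma(s)$. The hypothesis gives $N(s)\le X^a(s)$, so
$$N(s')-N(s)\ge\alpha[T_aN(s')-T_aN(s)]\ge\alpha\iota .$$
The last inequality holds because corresponding successors of $s$ and $s'$ are ordered. Hence $\iota\ge\alpha\iota$, and so $\iota\ge0$.

*Step 2: a comparison function.* Let $F(m)=N(0,m)$. Let $\mathcal K$ be the set of functions $H$ of $m$ alone with
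$$0\le H\le\frac1{1-\alpha},\qquad H-\alpha S_1H\le1 .$$
By Step 1, $F\in\mathcal K$. The set $\mathcal K$ is convex, is invariant under $S_1$, and contains the constants in $[0,1/(1-\alpha)]$. Since
$$S_0H=\theta S_1H+(1-\theta)H(0),$$
it is also invariant under $S_0$. Define
$$L=\sum_{j\ge1}\alpha^jp_0u_0^{j-1}S_0^jF .$$
The coefficients sum to $1-\delta$. Therefore
$$L=\alpha S_0(u_0L+p_0F),\qquad L-\alpha S_1L\le1-\delta. \tag{13}$$

*Step 3: $Y:=N-L$ is nonnegative.* Since $F(m)\ge N(n+1,m)$ for all $m$, (13) gives at every state
$$X^0(n,m)=L(m)+\alpha u_0S_0Y(n+1,m), \tag{14}$$
$$X^1(n,m)\ge1+\alpha S_1N(n+1,m)\ge\delta+L(m)+\alpha S_1Y(n+1,m). \tag{15}$$
At each state $N$ equals $X^0$ or $X^1$. So $\inf Y\ge\alpha\min(0,\inf Y)$, and hence $Y\ge0$.

*Step 4: a maximum principle.* Fix a passive state $(n,m)$. Every state of
$$\Omega=\{(n',m'):n'\ge n+1,\ m'\le m\}$$
is passive. By (14), at such a state
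$$Y(n',m')=\alpha u_0\,[v_0Y(n'+1,m'+1)+q_0Y(n'+1,0)].$$
Each state on the right is either in $\Omega$ or of the form $(n'',m+1)$ with $n''\ge n+1$. At the latter, Step 1 gives $Y\le Y(n+1,m+1)$, because $L$ does not depend on $n$. Thus
$$\sup_\Omega Y\le\alpha\max\Big\{\sup_\Omega Y,\ Y(n+1,m+1)\Big\}.$$
As $Y\ge0$ and $\alpha<1$, it follows that $Y(n+1,0)\le Y(n+1,m+1)$.

Consequently $S_1Y(n+1,m)\ge S_0Y(n+1,m)\ge0$. Subtracting (14) from (15) gives $M(n,m)\ge\delta$, which proves (12). ∎

*Proof of Theorem 3.* Fix $\mathcal C$. Lemma 1 passes to the limit $t\to\infty$, so $\sigma=\mathbf 1\{\phi<0\}$ is monotone.

The value $V(s)$ is concave in $\mathcal C$, with right derivative $\dot V(s)\in[0,1/(1-\alpha)]$. Differentiating the Bellman equation from the right gives
$$\dot V(s)=\min_{a\text{ optimal at }s}\,[a+\alpha T_a\dot V(s)].$$
The right side defines a contraction on bounded functions. The function $N$ of the policy $\sigma$ is a fixed point of it, because states with a tie are passive and have $M>0$ by Lemma 2. Hence $\dot V=N$, and the right derivative of $\phi(s)$ is $M(s)$.

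So $\phi(s)$ is a continuous function of $\mathcal C$ whose right derivative is positive wherever it is nonnegative. Suppose it is nonnegative at $\mathcal C$, and let $\mathcal C'>\mathcal C$. Its maximum on $[\mathcal C,\mathcal C']$ can then be attained only at $\mathcal C'$, so it is positive there. This proves nestedness. Monotonicity of the index follows from that of $\phi$. ∎

### G. Proof of Theorem 4

We use induction on the number of Bob's receptions. Let $\mathcal P_k$ be the set of policies that never encrypt after his $k$th reception, and let $V^{(k)}$ be the optimal cost over $\mathcal P_k$. The hypothesis is:

**(H$_k$)** For every $z\in\mathcal Z$ and $\mathcal C$, some policy in $\mathcal P_k$ attains $V^{(k)}(0,z)$, with a profile $\mathbf g(z,\mathcal C)$ that is increasing in $(z,-\mathcal C)$.

The only policy in $\mathcal P_0$ never encrypts, so (H$_0$) holds. Assume (H$_k$).

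For $\tau\in\mathbb N\cup\{\infty\}$, consider the following policy. Up to Bob's first reception, it encrypts in the first $\tau$ slots and sends plaintext afterwards. After that reception, it follows the policy given by (H$_k$). Let $J_\tau(n,z)$ be its cost and $\mathbf r_\tau(z)$ its profile. Then $J_\tau$ is the minimum cost over the policies in $\mathcal P_{k+1}$ with this first phase.

*Step 1: the profiles increase with $\tau$.* Conditioning on the time of the first reception shows that each $\mathbf r_\tau$ is increasing in $(z,-\mathcal C)$. Conditioning on the first slot gives
$$\mathbf r_{\tau+1}(z)=1\circ\big[u_1\mathbf r_\tau(\Phi_1z)+p_1\mathbf g(\Phi_1z)\big]. \tag{16}$$
Every infinite horizon profile has $0\le N\le1/(1-\alpha)$ and $v_0\Pi_{i-1}\le\Pi_i\le v_1\Pi_{i-1}$. Equivalently,
$$0\circ\mathbf r\le\mathbf r\le1\circ\mathbf r. \tag{17}$$

The profile $\mathbf r_0(z)$ is an average over $j\ge1$ of $\mathbf g(\Phi_0^jz)$ preceded by $j$ plaintext actions. By (7) and (17), each term is at most $\mathbf g(z)$. So $\mathbf r_0\le\mathbf g$ on $\mathcal Z$, and
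$$\mathbf r_1(z)\ge1\circ\mathbf r_0(\Phi_1z)\ge1\circ\mathbf r_0(z)\ge\mathbf r_0(z).$$
Induction on $\tau$ in (16) now gives $\mathbf r_{\tau+1}\ge\mathbf r_\tau$. Both $\mathbf r_\tau$ and $J_\tau$ converge to their values at $\tau=\infty$, so the ordering includes that case.

*Step 2: increasing differences.* Let $\tau'\ge\tau$. By (P), $J_{\tau'}-J_\tau$ is decreasing in $z$ and increasing in $\mathcal C$. It is also increasing in $n$. Indeed, $n$ enters $J_\tau$ only through
$$\beta\sum_{i\ge1}\alpha^{i-1}u_{a_1}\cdots u_{a_i}\,f(n+i),\qquad a_i=\mathbf 1\{i\le\tau\},$$
and these coefficients increase with $\tau$.

Let $U=\min_\tau J_\tau$ and $\psi=U-J_0\le0$. Then $\psi$ is increasing in $(n,-z,\mathcal C)$, and the least minimizer $\tau^*$ is decreasing in $(n,-z,\mathcal C)$. By (7),
$$\psi(n,z)\le\psi(n+1,\Phi_0z)\le0. \tag{18}$$

*Step 3: $U=V^{(k+1)}$.* Let $U^a(n,z)$ be the cost of taking action $a$, with continuation value $V^{(k)}$ after a reception and $U$ after a loss. Then
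$$U^1=\min_{\tau\ge1}J_\tau,\qquad U^0(n,z)=J_0(n,z)+\alpha u_0\psi(n+1,\Phi_0z).$$
By (18), $U\le U^0\le J_0$, so $U=\min(U^0,U^1)$.

Iterate $U\le U^a$ along any sequence of actions used before the first reception. Since tails vanish uniformly, no policy in $\mathcal P_{k+1}$ costs less than $U$. Hence $U=V^{(k+1)}$. By Steps 1 and 2, the profile $\mathbf r_{\tau^*}$ at $n=0$ is increasing in $(z,-\mathcal C)$, which proves (H$_{k+1}$).

*Step 4: the limit.* Every policy agrees for $k$ slots with a policy in $\mathcal P_k$, obtained by sending plaintext thereafter. As $k\to\infty$, the function $\psi$ therefore converges to $\psi^*=V-J^*$, where $J^*$ is the optimal cost among policies that do not encrypt before the first reception.

The limit $\psi^*$ is increasing in $(n,-z,\mathcal C)$ and satisfies (18). Moreover,
$$V^0(n,z)-V(n,z)=\alpha u_0\psi^*(n+1,\Phi_0z)-\psi^*(n,z).$$
By (18), this is zero if $\psi^*(n,z)=0$ and strictly positive otherwise. Hence $\mathcal E(\mathcal C)=\{\psi^*<0\}$. Parts 1 and 2 follow from the monotonicity of $\psi^*$, and part 3 follows from (18). ∎
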